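\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Preservation of Strong Monotonicity\\ in Risk-Averse Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a stochastic convex game that is strongly monotone in every scenario stays so after its agents become risk-averse, whatever the distribution of the uncertainty.
Known conditions, such as additive separability of the random cost, are only sufficient.
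We give a necessary and sufficient condition for the conditional value at risk (CVaR): whenever two scenarios cost an agent the same, they have the same gradient in its own action or the same gradient in the other agents' actions.
Under this condition, risk aversion preserves the modulus of monotonicity. Without it, the modulus is $-\infty$ for some distribution.
We also find the exact conditions for coherent and for convex risk measures, and show that each condition in turn determines its class of risk measures.
For costs with bounded densities that violate the CVaR condition, we bound the loss of monotonicity with the optimal constant.
A Cournot game illustrates the results.
\end{abstract}

\section{Introduction}

Much of the theory of learning in convex games rests on strong monotonicity.
This property makes the Nash equilibrium unique \cite{rosen}, and its modulus governs the speed of gradient play \cite{bravo}.
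For risk-neutral agents it can be verified without knowing the distribution of the uncertainty, because an average of strongly monotone games is strongly monotone.

Risk-averse agents do not take a fixed average.
An agent that minimizes the conditional value at risk (CVaR) \cite{ru} weights its worst scenarios, and which scenarios are worst depends on the actions of all agents.
Wang, Shen, Zavlanos and Johansson \cite{wang} show by example that CVaR can destroy strong monotonicity.
To secure it at all risk levels under an unknown distribution, they assume that the cost of agent $i$ has the form $f_i(x_i,\xi_i)+g_i(x)$, so that the uncertainty $\xi_i$ never interacts with the other agents' actions.
It is natural to ask how much of this assumption is needed.

In this paper, we answer this question exactly.
For CVaR, only ties between scenarios matter, and a first-order condition at ties decides whether the worst-case modulus equals that of the scenario games or equals $-\infty$.
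Coherent and convex risk measures obey the same dichotomy, with two stronger conditions (Theorem~\ref{thm:main}).
For analytic costs that increase with each shock, the three conditions amount to separability up to an increasing map, an increasing affine map, and a translation, respectively (Theorem~\ref{thm:forms}).
The assumption in \cite{wang} is thus essentially what arbitrary convex risk measures require, and it is more than CVaR requires.
Conversely, mixtures of CVaRs are the only convex risk measures that preserve monotonicity in all the models where CVaR does (Theorem~\ref{thm:converse}).
We then fix the distribution.
The tie condition still decides whether the games built from samples are monotone at all risk levels (Theorem~\ref{thm:empirical}), and the size of its violation gives a sharp bound on the modulus when the costs have bounded densities (Theorem~\ref{thm:density}).

The earlier results known to us are sufficient conditions or counterexamples.
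The work \cite{pang} studies two-stage risk-averse games with nondifferentiable costs, and \cite{pantazis24} exhibits a non-monotone distributionally robust game.
For costs of the form $g_i(x)+\sigma_i(x)f(\xi)$, the authors of \cite{verbree} use the homogeneity of CVaR to write the game as a variational inequality.
Closest to our question is \cite{pantazis}, which shows that additive separability preserves strong monotonicity under Wasserstein ambiguity, and otherwise bounds the loss under a regularity assumption on the worst-case distributions.
Further sufficient conditions are given in \cite{wang25,velasevic} for penalized robust games and in \cite{horwitz} for risk-sensitive preference games.
These works do not characterize the costs, or the risk measures, that preserve monotonicity.
The classical ideas that enter our proofs are credited where they are used.

Section~\ref{sec:prelim} fixes the notation for games and risk measures.
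Section~\ref{sec:games} formulates the problem and gives the characterization.
Section~\ref{sec:fixed} treats CVaR games with a fixed distribution, Section~\ref{sec:cournot} works out a Cournot game, and Section~\ref{sec:conclusion} concludes.
The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Games}

There are $N\ge2$ agents.
Agent $i$ picks $x_i$ in a nonempty open convex set $\X_i\subseteq\mathbb{R}^{d_i}$ and has a cost $C_i(x)$ that is convex in $x_i$, where $x=(x_i,x_{-i})\in\X=\prod_j\X_j$.
We write $\nabla$, $\nabla_i$ and $\nabla_{-i}$ for the gradients in $x$, $x_i$ and $x_{-i}$, and $\partial_i$ for the subdifferential in $x_i$. Norms are Euclidean.
The \emph{modulus} of the game $C=(C_1,\dots,C_N)$ is
\begin{align}\label{eq:mod}
\mu(C)=\inf\frac{\sum_i\langle v_i'-v_i,x_i'-x_i\rangle}{\|x'-x\|^2},
\end{align}
where the infimum is over $x\ne x'$, $v_i\in\partial_iC_i(x)$ and $v_i'\in\partial_iC_i(x')$.
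The game is monotone if $\mu(C)\ge0$ and $m$-strongly monotone if $\mu(C)\ge m>0$.
A point $x$ is a Nash equilibrium if $0\in\partial_iC_i(x)$ for all $i$.
We take the sets $\X_i$ open to avoid boundary cases.
Every lower bound on the modulus passes to games constrained to closed convex subsets of them.

\subsection{CVaR and Other Risk Measures}

A \emph{convex risk measure} is a real functional $\rho$ on the bounded random variables of an atomless probability space that is convex and nondecreasing, with $\rho[0]=0$ and $\rho[Z+c]=\rho[Z]+c$ for constants $c$.
Throughout, we also require that $\rho[Z]$ depend only on the law of $Z$.
Such a functional is $1$-Lipschitz in the supremum norm.
It is \emph{coherent} if it is positively homogeneous.
For a risk level $\alpha\in(0,1]$,
\begin{align}\label{eq:ru}
\CVaR_\alpha[Z]=\min_{\nu\in\mathbb{R}}\Big\{\nu+\frac1\alpha\E[Z-\nu]_+\Big\}
\end{align}
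is coherent, and so is $\CVaR_0[Z]:=\operatorname{ess\,sup}Z$.
We call $\rho$ \emph{spectral} if $\rho=\int\CVaR_\alpha\,\pi(d\alpha)$ for a probability measure $\pi$ on $[0,1]$.
By Kusuoka's theorem \cite{kusuoka}, \cite[Ch.~4]{fs}, a coherent $\rho$ is spectral if and only if $\rho[Y+Y']=\rho[Y]+\rho[Y']$ for all comonotone $Y,Y'$.

We denote by
\[
\RR_0\subset\RR_1\subset\RR_2\subset\RR_3
\]
the class that contains only the expectation and the classes of spectral, coherent and convex risk measures, respectively.
The mean--semideviation $\E Z+\E[Z-\E Z]_+$ belongs to $\RR_2$.
The entropic risk $\theta^{-1}\log\E e^{\theta Z}$, $\theta>0$, belongs to $\RR_3$.

\section{Risk-Averse Convex Games}\label{sec:games}

In this section, we state the problem and then solve it for each of the classes $\RR_1$, $\RR_2$ and $\RR_3$.

\subsection{Problem Formulation}

A \emph{model} is a family of stochastic costs $J_i:\X\times\Xi_i\to\mathbb{R}$.
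Fixing one scenario $\xi_i\in\Xi_i$ for each agent gives a \emph{scenario game}.
Let $m_0$ be the infimum of the moduli of all scenario games.
The following assumption holds throughout.

\begin{assumption}\label{as:basic}
Each $\Xi_i$ is a compact metric space, $J_i$ and $\nabla J_i$ are continuous on $\X\times\Xi_i$, and $J_i$ is convex in $x_i$. Moreover, $m_0>-\infty$.
\end{assumption}

Laws $P_i$ on $\Xi_i$ and risk measures $\rho_i$ define the risk-averse game
\[
C_i(x)=\rho_i[J_i(x,\xi_i)],\qquad \xi_i\sim P_i,
\]
which is a convex game.
For $k=1,2,3$, our goal is to find
\[
m_k=\inf\{\mu(C):\ P_i\text{ arbitrary},\ \rho_i\in\RR_k\text{ for all }i\}.
\]
This is the best modulus that can be guaranteed from the costs alone.
Point masses give the scenario games, so $m_k\le m_0$.

Given $x,x'\in\X$, we write $u=x'-x$ and $x(s)=x+su$.
Integrating the definition of $m_0$ shows that, for $0\le s<s'\le1$ and any probability measures $Q_i$,
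\begin{multline}\label{eq:avg}
\sum_i\int\big\langle\nabla_iJ_i(x(s'),\cdot)-\nabla_iJ_i(x(s),\cdot),u_i\big\rangle\,dQ_i\\
\ge m_0(s'-s)\|u\|^2 .
\end{multline}
In particular, risk-neutral games have modulus at least $m_0$.

In the counterexample of \cite{wang}, some scenario games are not monotone, that is, $m_0<0$.
The next example shows that there is a second obstruction.

\noindent\textbf{Example.}
Let $J_i=\frac12x_i^2+\xi_i(x_1+x_2)$ for $i=1,2$, where $\xi_i=\pm1$ with equal probabilities.
Every scenario game has modulus $1$.
Under $\CVaR_{0.5}$, we get $C_i=\frac12x_i^2+|x_1+x_2|$, and every point $(a,-a)$ with $|a|\le1$ is a Nash equilibrium.

\subsection{Strong Monotonicity Analysis}

For an agent $i$ and a point $x$, consider the following functions on $\Xi_i$:
\[
Z=J_i(x,\cdot),\quad U=\nabla_iJ_i(x,\cdot),\quad V=\nabla_{-i}J_i(x,\cdot).
\]

\begin{definition}
Agent $i$ satisfies (S$k$) if the corresponding statement below holds at every $x\in\X$.
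\begin{itemize}
\item[(S1)] If $Z(\xi)=Z(\xi')$, then $U(\xi)=U(\xi')$ or $V(\xi)=V(\xi')$.
\item[(S2)] At least one of $U$ and $V$ equals $a+bZ$ for some vectors $a,b$, which may depend on $x$.
\item[(S3)] At least one of $U$ and $V$ is constant on $\Xi_i$.
\end{itemize}
The model satisfies (S$k$) if every agent does. By convention, every model satisfies (S0).
\end{definition}

Clearly (S3) implies (S2), and (S2) implies (S1).
The separable costs in \cite{wang} have constant $V$.
We call an equality $Z(\xi)=Z(\xi')$ a \emph{tie}.

We first record the standard description of subgradients by worst-case measures.
For continuous $Y:\Xi_i\to\mathbb{R}$, let $R_i(Y)=\rho_i[Y(\xi_i)]$.

\begin{lemma}\label{lem:sub}
The elements of $\partial R_i(Z)$ are probability measures on $\Xi_i$, and
$\partial_iC_i(x)=\{\int U\,dQ:Q\in\partial R_i(Z)\}$.
Every $Q\in\partial R_i(Z)$ has the following properties.
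\begin{itemize}
\item[(a)] If $\rho_i$ is coherent, then $\int Y\,dQ\le R_i(Y)$ for all $Y$, with equality for $Y=Z$.
\item[(b)] If $\rho_i=\CVaR_\alpha$, $\alpha>0$, and $\nu$ attains the minimum in \eqref{eq:ru}, then $Q=wP_i$, where $0\le w\le1/\alpha$, $w=1/\alpha$ on $\{Z>\nu\}$ and $w=0$ on $\{Z<\nu\}$.
\item[(c)] If $\rho_i=\CVaR_0$, then $Q$ is concentrated on the maximizers of $Z$ over the support of $P_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The functional $R_i$ is convex and Lipschitz.
It is nondecreasing and commutes with translations, so its subgradients are positive and have mass one.
The map $x\mapsto J_i(x,\cdot)$ is differentiable in the supremum norm.
Hence the directional derivative of $C_i$ along $u_i$ is $\max_{Q\in\partial R_i(Z)}\int\langle U,u_i\rangle\,dQ$.
The two compact convex sets in the statement thus have the same support function.

For (a), the subgradient inequality at $0$ and at $2Z$ gives $\int Z\,dQ=R_i(Z)$, and at $Y$ it then gives the bound.
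For (b), part (a) gives $\int Y\,dQ\le\E Y/\alpha$ for $Y\ge0$, so $Q=wP_i$ with $w\le1/\alpha$.
The nonnegative function $\alpha^{-1}[Z-\nu]_+-w(Z-\nu)$ has mean $R_i(Z)-\int Z\,dQ=0$, so it vanishes almost surely.
For (c), apply (a) to $Z$ and to the distance from the support of $P_i$.
\end{proof}

The idea behind sufficiency is to move from $x$ to $x'$ and let each agent replace its worst-case measure only once, at a well-chosen moment.

\begin{lemma}\label{lem:switch}
Let $x,x'\in\X$, let $Q_i,Q_i'$ be probability measures on $\Xi_i$, and set $\Delta_i=\int J_i(\cdot,\xi)\,(Q_i'-Q_i)(d\xi)$.
Suppose that for every $i$ there is $s_i\in[0,1]$ such that, at the point $x(s_i)$, we have $\langle\nabla\Delta_i,u\rangle\ge0$ and at least one of $\nabla_i\Delta_i$ and $\nabla_{-i}\Delta_i$ is zero.
Then
\[
\sum_i\Big\langle\int\nabla_iJ_i(x',\cdot)\,dQ_i'-\int\nabla_iJ_i(x,\cdot)\,dQ_i,\,u_i\Big\rangle
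\]
is at least $m_0\|u\|^2$.
\end{lemma}

\begin{proof}
Follow $\sum_i\int\langle\nabla_iJ_i(x(s),\cdot),u_i\rangle\,dQ_i$ as $s$ runs from $0$ to $1$, and replace $Q_i$ by $Q_i'$ at $s=s_i$.
By \eqref{eq:avg}, the increments between replacements add up to at least $m_0\|u\|^2$.
The replacement of $Q_i$ adds $\langle\nabla_i\Delta_i(x(s_i)),u_i\rangle$.
This number equals either $0$ or $\langle\nabla\Delta_i(x(s_i)),u\rangle$, so it is nonnegative.
\end{proof}

Necessity rests on the known fact that a monotone map can jump across a surface only in the normal direction \cite{alberti}.
We need the following version.

\begin{lemma}\label{lem:kink}
Suppose that, near $x$, the costs $C_j$ with $j\ne i$ are $C^1$ and $C_i=g+[\Delta]_+$ with $g,\Delta$ of class $C^1$.
If $\Delta(x)=0$, $\nabla_i\Delta(x)\ne0$ and $\nabla_{-i}\Delta(x)\ne0$, then $\mu(C)=-\infty$.
\end{lemma}

\begin{proof}
Choose $u$ such that
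\begin{align}\label{eq:dir}
\langle\nabla_i\Delta(x),u_i\rangle=-1,\qquad\langle\nabla_{-i}\Delta(x),u_{-i}\rangle=2 .
\end{align}
For small $h>0$, we have $\Delta(x-hu)<0<\Delta(x+hu)$.
The quotient in \eqref{eq:mod} at these two points is $(-1+o(1))/(2h\|u\|^2)$, which tends to $-\infty$ as $h\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For $k=1,2,3$,
\[
m_k=\begin{cases}m_0&\text{if the model satisfies (S$k$)},\\-\infty&\text{otherwise}.\end{cases}
\]
If agent $i$ violates (S$k$), the infimum is already $-\infty$ when the other agents are risk-neutral with any given laws and agent $i$ uses
\begin{itemize}
\item for $k=1$, $\CVaR_\alpha$ with any given $\alpha\in(0,1)$, and a suitable two-point law;
\item for $k=2$, the mean--semideviation and a suitable law on at most three points;
\item for $k=3$, entropic risks and suitable two-point laws.
\end{itemize}
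\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, the CVaR game is $m$-strongly monotone for all laws and all risk levels if and only if $m_0\ge m$ and (S1) holds.
When (S1) fails, no smooth deterministic regularization restores this property.
The conditions also characterize uniqueness of the equilibrium in the following sense.

\begin{corollary}\label{cor:unique}
Let $m_0\ge0$, $M>0$ and $k\in\{1,2,3\}$.
The model satisfies (S$k$) if and only if, for all laws, all $\rho_i\in\RR_k$ and all quadratic functions $W(x)$ with $\nabla^2W\succeq MI$, the risk-averse game with costs $J_i+W$ has at most one Nash equilibrium.
\end{corollary}

\begin{proof}
The risk-averse costs are $C_i+W$.
Under (S$k$), their modulus is at least $m_0+M>0$.
Otherwise, Theorem~\ref{thm:main} gives a game $C$, points $x,x'$ and stacked subgradients $v,v'$ such that $r=v-v'-Mu$ satisfies $\langle r,u\rangle>0$.
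Let $W$ have Hessian $H=MI+rr^\top/\langle r,u\rangle$ and $\nabla W(x)=-v$.
Since $Hu=v-v'$, we get $\nabla W(x')=-v'$.
Hence both $x$ and $x'$ are equilibria.
\end{proof}

\subsection{Admissible Costs and Risk Measures}

The conditions (S$k$) are pointwise.
The next result integrates them.
Its first case builds on Leontief's separability criterion \cite{leontief}.

\begin{theorem}\label{thm:forms}
Let $y$ stand for either $x_i$ or $x_{-i}$.
Agent $i$ satisfies (S$k$) if its cost has the form
\begin{align*}
k=1:\quad&J_i(x,\xi)=\phi\big(x,f(y,\xi)\big),\\
k=2:\quad&J_i(x,\xi)=g(x)+\sigma(x)f(y,\xi),\\
k=3:\quad&J_i(x,\xi)=g(x)+f(y,\xi),
\end{align*}
where $\phi(x,\cdot)$ is strictly increasing, $g$ and $\sigma$ are differentiable, and $\sigma>0$.

Conversely, suppose that $\Xi_i=[0,1]^n$, that $J_i$ is real analytic near $\X\times\Xi_i$, and that all entries of $\nabla_\xi J_i$ are positive.
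If agent $i$ satisfies (S$k$), then $J_i$ has the $k$-th form for one of the two choices of $y$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:forms}.
\end{proof}

For CVaR, the other agents may therefore deform an agent's random cost nonlinearly, provided that they do not change its ranking of the scenarios.
Alternatively, they may control the ranking, provided that the agent itself cannot change it.

The correspondence between costs and risk measures is also exact in the other direction.

\begin{theorem}\label{thm:converse}
Let $k\in\{0,1,2\}$ and $\rho\in\RR_3\setminus\RR_k$.
Then there is a two-agent model with finitely many scenarios that satisfies (S$k$) and has $m_0>0$, but whose risk-averse game with $\rho_1=\rho_2=\rho$ is not monotone for some laws.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{CVaR Games with a Fixed Distribution}\label{sec:fixed}

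In this section, the laws $P_i$ are fixed and $\rho_i=\CVaR_{\alpha_i}$ with $\alpha_i\in(0,1]$.

\subsection{Empirical Games}

Discrete laws matter even when the true laws are continuous.
The \emph{empirical game} at episode $t$ replaces each $P_i$ by the empirical law of the first $t$ terms of an i.i.d.\ sequence drawn from $P_i$.
The gradient estimate in \cite{wang} is the gradient of this game, up to the weight given to the samples at the empirical quantile.

\begin{theorem}\label{thm:empirical}
If the model satisfies (S1), then every empirical game has modulus at least $m_0$ at all risk levels.
Suppose instead that agent $i$ violates (S1) and that $P_i$ has support $\Xi_i$.
Then, almost surely, for every sufficiently large $t$ there is $\alpha_i\in(0,1)$ such that the empirical game with $\alpha_j=1$ for $j\ne i$ has modulus $-\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:empirical}.
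\end{proof}

\subsection{Costs with Bounded Densities}

The true game may remain strongly monotone when (S1) fails.
To quantify this, we use the upper density bound assumed in \cite{wang}. No lower bound is needed.

\begin{assumption}\label{as:density}
For all $i$ and $x\in\X$, the random cost $J_i(x,\xi_i)$ has a density bounded by $L_i$.
\end{assumption}

Define the \emph{tie defect} of agent $i$ as
\[
\delta_i=\sup\ \|\nabla_i\Delta(x)\|\big(\|\nabla\Delta(x)\|-\|\nabla_i\Delta(x)\|\big),
\]
where the supremum is over all $\Delta=J_i(\cdot,\xi')-J_i(\cdot,\xi)$ and all $x$ with $\Delta(x)=0$.
Thus $\delta_i=0$ if and only if agent $i$ satisfies (S1).

For smooth densities, the second derivatives of quantiles and of CVaR are known to involve a covariance conditional on the quantile \cite{gourieroux,bertsimas}.
We control a smoothed version of this covariance by a one-sided inequality of Gr\"uss type.

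\begin{lemma}\label{lem:cov}
Let $A,S$ be bounded random variables with $(A(\omega)-A(\omega'))(S(\omega)-S(\omega'))\ge-c$ for all $\omega,\omega'$.
Then $\Cov(A,S)\ge-c/4$.
\end{lemma}

\begin{proof}
Note that $c\ge0$.
We may assume that $\E A=0$ and $e:=\E[A]_+>0$.
Write $a=A(\omega)$ and $a'=-A(\omega')$, and integrate with respect to the product measure over $\{a>0,\,a'>0\}$. Then
\begin{align*}
\Cov(A,S)&=\frac1e\iint aa'\big(S(\omega)-S(\omega')\big)\\
&\ge-\frac ce\iint\frac{aa'}{a+a'}\ \ge\ -\frac c{4e}\iint(a+a').
\end{align*}
The last integral equals $e\,\mathbb{P}\{A\ne0\}\le e$.
\end{proof}

\begin{theorem}\label{thm:density}
Under Assumption~\ref{as:density},
\begin{align}\label{eq:sharp}
\mu(C)\ \ge\ m_0-\sum_{i=1}^N\frac{L_i\delta_i}{8\alpha_i}.
\end{align}
For every $N\ge3$ and all real numbers $m_0\ge0$, $L_i>0$, $\delta_i\ge0$ and $\alpha_i\in(0,1)$, some game with these parameters attains equality.
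\end{theorem}

\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

\section{A Cournot Game}\label{sec:cournot}

In this section, we apply the results to the duopoly of \cite{wang}, with a demand slope $b_i$ that may be uncertain:
\[
J_i=1+x_i(b_iq+\xi_i-1.8),\qquad q=x_1+x_2 .
\]
We take $\X_i=(0,1)$, $(\xi_i,b_i)\in[0,1]\times[1,2]$, and the risk levels $\alpha_1=0.4$, $\alpha_2=0.8$ of \cite{wang}.
The modulus of a scenario game is
\[
b_1+b_2-\sqrt{(b_1-b_2)^2+(b_1+b_2)^2/4}.
\]
This function is concave, and its values at the corners of $[1,2]^2$ give $m_0=1$.

\emph{One uncertain parameter.}
If only $\xi_i$ varies, as in \cite{wang}, then (S3) holds.
If only $b_i$ varies, then (S2) holds and (S3) fails.
In that case the game is $1$-strongly monotone for all laws and all coherent risk measures, but entropic agents can make it non-monotone.

\emph{Two uncertain parameters.}
At a tie between scenarios with slopes $b$ and $b'$, we have $\nabla_i\Delta=\nabla_{-i}\Delta=x_i(b'-b)$, so (S1) fails.
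For instance, let $(\xi_i,b_i)$ equal $(0.65,1)$ or $(0,2)$ with equal probabilities.
On the line $q=0.65$,
\[
\partial_1C_1=x_1[1,2]-\tfrac12,\qquad\partial_2C_2=x_2\big[\tfrac{11}8,\tfrac{13}8\big]-\tfrac12 .
\]
Every point of this line with $\frac4{13}\le x_2\le\frac4{11}$ is therefore a Nash equilibrium.
Risk aversion has produced a kinked demand curve like that of \cite{sweezy}.

\emph{Continuous laws.}
Now let $\xi_1,\xi_2,b_1,b_2$ be independent and uniform.
On a box where $a<x_i<a'$, we can take $L_i=1/a$, and $\delta_i\le(\sqrt2-1)a'^2$.
Every point of $\X$ lies in a box with $a'^2\le a$ for both agents.
Local bounds on the modulus add up along segments, so Theorem~\ref{thm:density} gives
\[
\mu(C)\ge1-\frac{\sqrt2-1}8\Big(\frac1{0.4}+\frac1{0.8}\Big)>0.8 .
\]

The empirical games at the same risk levels behave differently.
Their costs are $1+x_i(\psi_{i,t}(q)-1.8)$, where $\psi_{i,t}$ is the empirical CVaR of $b_iq+\xi_i$ and is convex and piecewise linear.
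The almost sure limit of $\psi_{1,t}$ is not affine on $(0,2)$, since its slope is $3/2$ at $q=0$ and is larger at $q=1$.
Hence $\psi_{1,t}$ has a kink in $(0,2)$ for all large $t$.
Almost surely $\psi_{2,t}$ has no kink at the same point, so Lemma~\ref{lem:kink} applies.
Thus the true game is $0.8$-strongly monotone, while almost surely all but finitely many of its empirical games have modulus $-\infty$.

\section{Conclusion}\label{sec:conclusion}

We characterized the stochastic costs for which spectral, coherent and convex risk measures preserve strong monotonicity under every distribution, and showed that these classes of costs determine the classes of risk measures.
For CVaR, the condition concerns only ties between scenarios, and its violation yields a sharp bound on the modulus under bounded densities.
Our characterization lets the laws and risk measures vary across agents.
It does not classify the models that are monotone only when all agents share one law and one risk measure.

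\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two elementary facts.

(F1) \emph{A $C^1$ function $\varphi$ on $[0,1]$ with $\varphi(0)\le0\le\varphi(1)$ has a zero at which $\varphi'\ge0$.}
Otherwise $\varphi<0$ on some interval $(0,\epsilon)$. Then $\varphi'\ge0$ at the first positive zero, a contradiction.

(F2) \emph{If $U$ and $V$ are both nonconstant on a set, then both differ on some pair of its points.}
Take $\xi,\xi'$ with $U(\xi)\ne U(\xi')$.
If $V(\xi)=V(\xi')$, take $\xi''$ with another value of $V$. One of the pairs $(\xi,\xi'')$ and $(\xi',\xi'')$ then works.

\subsection{Sufficiency}

Assume (S$k$). Fix $x\ne x'$ and subgradients $v_i,v_i'$.
By Lemma~\ref{lem:sub}, they are represented by $Q_i\in\partial R_i(Z)$ and $Q_i'\in\partial R_i(Z')$, where $Z=J_i(x,\cdot)$ and $Z'=J_i(x',\cdot)$.
We must show that
\begin{align}\label{eq:goal}
\sum_i\langle v_i'-v_i,u_i\rangle\ge m_0\|u\|^2 .
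\end{align}
Let $\Delta_i$ be as in Lemma~\ref{lem:switch}.

\emph{Case $k=3$.}
Since $\partial R_i$ is monotone, $\int(Z'-Z)\,d(Q_i'-Q_i)\ge0$, that is, $\Delta_i(x')\ge\Delta_i(x)$.
The mean value theorem gives $s_i$ with $\langle\nabla\Delta_i(x(s_i)),u\rangle\ge0$.
The measure $Q_i'-Q_i$ annihilates constants.
By (S3), one of $\nabla_i\Delta_i$ and $\nabla_{-i}\Delta_i$ vanishes at $x(s_i)$.
Lemma~\ref{lem:switch} gives \eqref{eq:goal}.

\emph{Case $k=2$.}
Lemma~\ref{lem:sub}(a) gives $\Delta_i(x)\le0\le\Delta_i(x')$.
By (F1), there is $s_i$ with $\Delta_i(x(s_i))=0$ and $\langle\nabla\Delta_i(x(s_i)),u\rangle\ge0$.
Now $Q_i'-Q_i$ annihilates every affine function of $J_i(x(s_i),\cdot)$.
By (S2), Lemma~\ref{lem:switch} applies again.

\emph{Case $k=1$.}
First let $\rho_i=\CVaR_{\alpha_i}$ with $\alpha_i\in[0,1]$.
We construct a coupling $(\xi_i,\xi_i')$ of $Q_i$ and $Q_i'$ such that, almost surely,
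\begin{align}\label{eq:couple}
Z(\xi_i')\le Z(\xi_i),\qquad Z'(\xi_i')\ge Z'(\xi_i).
\end{align}
If $\alpha_i=0$, the independent coupling works by Lemma~\ref{lem:sub}(c).
Otherwise, let $w,w'$ and $\nu,\nu'$ be the densities and thresholds from Lemma~\ref{lem:sub}(b).
Place $\min\{w,w'\}P_i$ on the diagonal, where \eqref{eq:couple} is trivial.
Couple the remainders $[w-w']_+P_i$ and $[w'-w]_+P_i$, which have equal mass, independently.
For a pair drawn from the remainders, $w(\xi_i)>0$ and $w(\xi_i')<1/\alpha_i$, so $Z(\xi_i')\le\nu\le Z(\xi_i)$.
In the same way, $Z'(\xi_i)\le\nu'\le Z'(\xi_i')$.

Fix pairs satisfying \eqref{eq:couple}, one for each agent.
Applying (F1) to $s\mapsto J_i(x(s),\xi_i')-J_i(x(s),\xi_i)$ gives a tie at which this function has a nonnegative derivative.
By (S1), Lemma~\ref{lem:switch} applies to the point masses at $\xi_i$ and $\xi_i'$. Hence
\[
\sum_i\langle\nabla_iJ_i(x',\xi_i')-\nabla_iJ_i(x,\xi_i),u_i\rangle\ge m_0\|u\|^2 .
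\]
Integrating over the product of the couplings gives \eqref{eq:goal}.

Finally, let $\rho_i=\int\CVaR_\alpha\,\pi_i(d\alpha)$.
Write $D_i$ for the one-sided directional derivative in $x_i$.
Inequality \eqref{eq:goal} holds for all subgradients if and only if
\[
\sum_i\big(D_iC_i(x;u_i)+D_iC_i(x';-u_i)\big)\le-m_0\|u\|^2 .
\]
We have proved this for every vector of risk levels.
The difference quotients are bounded uniformly in $\alpha$, so $D_i$ commutes with the integral over $\pi_i$.
Integrating over $\pi_1\otimes\dots\otimes\pi_N$ finishes this case.

\subsection{Necessity}

Let agent $i$ violate (S$k$).
The other agents are risk-neutral, so their costs are $C^1$.

\emph{Case $k=1$.}
Let $\xi,\xi'$ violate (S1) at $x$, and set $\Delta=J_i(\cdot,\xi')-J_i(\cdot,\xi)$.
Let $P_i$ be uniform on $\{\xi,\xi'\}$ and $\beta=\min\{1,1/(2\alpha)\}>1/2$. Then
\[
C_i=\beta J_i(\cdot,\xi)+(1-\beta)J_i(\cdot,\xi')+(2\beta-1)[\Delta]_+ ,
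\]
and Lemma~\ref{lem:kink} applies.

\emph{Case $k=2$.}
If agent $i$ also violates (S1), the same law gives $C_i=\E J_i+|\Delta|/4$, and Lemma~\ref{lem:kink} applies.
So assume that it satisfies (S1), and that (S2) fails at $\bar x$.
By (F2), $Z$ is not constant at $\bar x$.
Pick $\xi^1,\xi^2$ with $Z(\xi^1)\ne Z(\xi^2)$.
Subtract from $U$ and $V$ the affine functions of $Z$ that agree with them at $\xi^1$ and $\xi^2$, and call the results $\tilde U$ and $\tilde V$.
There are $\xi^3,\xi^4$ with $\tilde U(\xi^3)\ne0$ and $\tilde V(\xi^4)\ne0$.

These three inequalities persist on an open neighborhood of $\bar x$.
In it, choose a point $x$ with the fewest ties among $\xi^1,\dots,\xi^4$.
No new tie appears near $x$, so by minimality every tie at $x$ persists near $x$.
Hence, among these four scenarios, those tied at $x$ have equal $\tilde U$ and equal $\tilde V$ there.

At $x$, select the triple $\{\xi^1,\xi^2,\xi^3\}$ if $\tilde V(\xi^3)\ne0$.
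Otherwise select $\{\xi^1,\xi^2,\xi^4\}$ if $\tilde U(\xi^4)\ne0$, and $\{\xi^1,\xi^3,\xi^4\}$ if not.
In each case the three costs are distinct, and each of $\tilde U,\tilde V$ vanishes at exactly two of the three scenarios.
So neither $U$ nor $V$ is affine in $Z$ on the triple.

Order the triple as $\xi^-,\xi^0,\xi^+$ by increasing cost.
Choose $\lambda\in(0,1)$ such that
\[
\Delta=J_i(\cdot,\xi^0)-(1-\lambda)J_i(\cdot,\xi^-)-\lambda J_i(\cdot,\xi^+)
\]
vanishes at $x$. Then $\nabla_i\Delta(x)\ne0$ and $\nabla_{-i}\Delta(x)\ne0$.
Give $\xi^-,\xi^0,\xi^+$ the probabilities $\frac{1-\lambda}2,\frac12,\frac\lambda2$.
Since $J_i(\cdot,\xi^0)-\E J_i=\Delta/2$, near $x$ we have
\[
C_i=\E J_i+\tfrac\lambda2\big(J_i(\cdot,\xi^+)-\E J_i\big)+\tfrac14[\Delta]_+ ,
\]
and Lemma~\ref{lem:kink} applies.

\emph{Case $k=3$.}
Let (S3) fail at $x$.
By (F2), there are $\xi,\xi'$ on which both $U$ and $V$ differ.
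Put $c=Z(\xi')-Z(\xi)$ and $\Delta=J_i(\cdot,\xi')-J_i(\cdot,\xi)-c$.
Take the law on $\{\xi,\xi'\}$ with $P_i(\xi')/P_i(\xi)=e^{-\theta c}$.
Up to a constant, the entropic cost is
\[
C_i=J_i(\cdot,\xi)+\theta^{-1}\log(1+e^{\theta\Delta}).
\]
As $\theta\to\infty$, its gradient converges to that of $J_i(\cdot,\xi)+[\Delta]_+$ wherever $\Delta\ne0$.
This includes the points $x\pm hu$ in the proof of Lemma~\ref{lem:kink}.
Letting $\theta\to\infty$ and then $h\to0$ shows that the modulus tends to $-\infty$.
\qed

\section{Proof of Theorem~\ref{thm:forms}}\label{app:forms}

For the first part, let $y=x_i$; the other choice is symmetric.
In the first form, a tie at $x$ persists when $x_{-i}$ varies, so the tied scenarios have equal $V$.
In the second, $V=\nabla_{-i}g+(Z-g)\nabla_{-i}\sigma/\sigma$.
In the third, $V=\nabla_{-i}g$.

For the converse, let $\one$ be the all-ones vector and set $g(x)=J_i(x,0)$ and $\sigma(x)=J_i(x,\one)-g(x)>0$.
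Define the analytic functions
\[
I_1=\frac{\nabla_\xi J_i}{\|\nabla_\xi J_i\|},\qquad I_2=\frac{J_i-g}\sigma,\qquad I_3=J_i-g .
\]
We claim that, under (S$k$), at each point of $\X\times(0,1)^n$ we have $\nabla_iI_k=0$ or $\nabla_{-i}I_k=0$.
This is immediate for $k=3$.
For $k=2$, if $U=a+bZ$, then $\nabla_iI_3=bI_3$ and $\nabla_i\sigma=b\sigma$, so $\nabla_iI_2=0$. The same argument applies to $V$.
For $k=1$, (S1) and (F2) show that one of $U,V$, say $U$, is constant on the level set of $Z$ through $\xi$.
This set is a hypersurface with normal $\nabla_\xi J_i$, so the $\xi$-gradient of each entry of $U$ is parallel to $\nabla_\xi J_i$.
By symmetry of mixed derivatives, every $x_i$-derivative of $\nabla_\xi J_i$ is parallel to $\nabla_\xi J_i$, that is, $\nabla_iI_1=0$.

Thus the product of the analytic functions $\|\nabla_iI_k\|^2$ and $\|\nabla_{-i}I_k\|^2$ vanishes on a connected open set, and one of them vanishes identically.
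So $I_k$ depends only on $(y,\xi)$ for one choice of $y$.
For $k=2,3$, take $f=I_k$.

For $k=1$, let $f(y,\xi)$ be $J_i$ with the other block of $x$ frozen at any value.
Then $\nabla_\xi J_i(x,\cdot)$ is parallel to $\nabla_\xi f(y,\cdot)$.
Identify $(0,1)^n$ with $\mathbb{R}^n$ by an increasing diffeomorphism in each coordinate.
Along every line parallel to $\one$, the function $f(y,\cdot)$ has a positive derivative and runs from $f(y,0)$ to $f(y,\one)$.
Each of its level sets is therefore a smooth graph over $\one^\perp$, hence connected, and $J_i(x,\cdot)$ is constant on it.
In the original coordinates, define $\phi$ by $\phi(x,f(y,\tau\one))=J_i(x,\tau\one)$ for $\tau\in[0,1]$.
Then $\phi(x,\cdot)$ is continuous and strictly increasing.
The identity $J_i=\phi(x,f)$ holds on the open cube, and by continuity on the closed cube.
\qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

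Call a pair $(Y,Y')$ of finitely valued random variables \emph{admissible} if $Y=0$ when $k=2$, and if $Y,Y'$ are comonotone when $k=1$. When $k=0$, every pair is admissible.
Let $\psi(s)=\rho[(1-s)Y+sY']$, which is continuous and convex on $[0,1]$.

Suppose that $\psi$ is affine for every admissible pair.
Taking $Y=0$ shows that $\rho$ is positively homogeneous on finitely valued variables.
Taking $s=1/2$ then shows that $\rho$ is additive on admissible pairs.
Both properties extend to bounded variables by rounding down to a fine grid, which preserves comonotonicity.
For $k=2$, it follows that $\rho$ is coherent.
For $k=1$, it is spectral by Kusuoka's theorem.
For $k=0$, its value at the indicator of an event is an additive nondecreasing function of the probability of the event, with value $1$ at $1$, so $\rho=\E$.
Each case contradicts $\rho\notin\RR_k$.

Hence, for some admissible pair, there are $0<s<s'<1$ at which $\psi$ has subgradients $v<v'$.
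Let $\xi_1=(Y,Y')$, let $\Xi_1$ be its support, and set
\[
J_1=Y+(x_1+x_2)(Y'-Y),\qquad J_2=0
\]
on $\X_1=(-\eta,\eta)$ and $\X_2=(\eta,1-\eta)$, with $\eta>0$ small.
Here $m_0=0$, $U=Y'-Y$ and $0<x_1+x_2<1$.
If $Y=0$, then $U=Z/(x_1+x_2)$, so (S2) holds.
If $Y,Y'$ are comonotone, a tie in $Z$ forces a tie in both $Y$ and $Y'$, so (S1) holds.

We have $C_1(x)=\psi(x_1+x_2)$.
At $x=(0,s)$ and $x'=(-\eta/2,s'+\eta/2)$, the numerator in \eqref{eq:mod} is $-(v'-v)\eta/2<0$.
Adding $\epsilon x_i^2/2$ to each $J_i$ preserves (S$k$) and gives $m_0=\epsilon$.
For small $\epsilon>0$, the game is still not monotone.
\qed

\section{Proof of Theorem~\ref{thm:empirical}}\label{app:empirical}

The first statement is a case of Theorem~\ref{thm:main}.
For the second, call a pair of scenarios \emph{bad} if it violates (S1) at some point.
On a small closed ball around that point, the cost difference of the pair takes both signs, and its gradients in $x_i$ and in $x_{-i}$ are bounded away from zero.
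These properties persist for nearby pairs, so the bad pairs form a nonempty open set.
Almost surely, the sample $\xi^1,\dots,\xi^t$ of agent $i$ contains a bad pair for all large $t$.

Fix such a sample and pair, with cost difference $\Delta$. The set
\[
\Sigma=\{x:\Delta(x)=0,\ \nabla_i\Delta(x)\ne0,\ \nabla_{-i}\Delta(x)\ne0\}
\]
is a nonempty $C^1$ hypersurface.
Choose $x\in\Sigma$ with the fewest ties among the samples.
By minimality, these ties persist on $\Sigma$ near $x$.
Let $K$ index the samples whose cost at $x$ equals that of the bad pair.
Their cost differences vanish on $\Sigma$ near $x$, so
\[
\nabla J_i(x,\xi^l)=a+c_l\nabla\Delta(x),\qquad l\in K,
\]
for a vector $a$ and scalars $c_l$ that are not all equal.

Let $r$ samples have a strictly larger cost at $x$, and set $\alpha_i=(r+1)/t<1$.
Near $x$, the empirical cost is a $C^1$ function plus $(r+1)^{-1}\max_{l\in K}J_i(\cdot,\xi^l)$.
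Take $u$ as in \eqref{eq:dir} and $h>0$ small.
At $x+hu$, the maximum is attained only by indices with the largest $c_l$. At $x-hu$, it is attained only by indices with the smallest $c_l$.
The quotient in \eqref{eq:mod} at these points is
\[
\frac{-(\max_lc_l-\min_lc_l)/(r+1)+o(1)}{2h\|u\|^2},
\]
which tends to $-\infty$ as $h\to0$.
\qed

\section{Proof of Theorem~\ref{thm:density}}\label{app:density}

\subsection{The Bound}

We may assume that all $\delta_i$ are finite.
Fix $x\ne x'$ and an agent $i$.
For $s\in[0,1]$, define the functions
\begin{gather*}
Z_s=J_i(x(s),\cdot),\qquad A_s=\langle\nabla_iJ_i(x(s),\cdot),u_i\rangle,\\
S_s=\langle\nabla J_i(x(s),\cdot),u\rangle=\tfrac{d}{ds}Z_s .
\end{gather*}
By compactness, $|A_s|$ and $|S_s|$ are bounded by some $B$.

\emph{Step 1: near ties.}
Any two vectors $a,b$ satisfy
\[
\langle a,u\rangle\langle b,u\rangle\ge\tfrac12\big(\langle a,b\rangle-\|a\|\|b\|\big)\|u\|^2 .
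\]
At a tie with cost difference $\Delta$, take $b=\nabla\Delta$, and let $a$ be $\nabla_i\Delta$ padded with zeros.
Then $\langle a,b\rangle=\|a\|^2$, so the right side is at least $-c_i$, where $c_i=\delta_i\|u\|^2/2$.
Fix $\eta>0$.
By compactness of $[0,1]\times\Xi_i^2$, there is $r>0$ such that $|Z_s(\xi)-Z_s(\xi')|\le2r$ implies
\begin{align}\label{eq:near}
(A_s(\xi)-A_s(\xi'))(S_s(\xi)-S_s(\xi'))\ge-c_i-\eta .
\end{align}

\emph{Step 2: smoothed weights.}
If $\alpha_i=1$, put $w_s=1$.
Otherwise, let $\Lambda(z)=1/(1+e^{-z})$ and $\epsilon>0$, and put
\[
w_s=\frac1{\alpha_i}\Lambda\Big(\frac{Z_s-\nu_s}\epsilon\Big),\qquad
k_s=\frac1\epsilon\Lambda'\Big(\frac{Z_s-\nu_s}\epsilon\Big),
\]
where $\nu_s$ is the unique number with $\E w_s=1$.
Since $k_s>0$, the implicit function theorem shows that $\nu_s$ is $C^1$ in $s$, with $\dot\nu_s=\E[k_sS_s]/\E k_s$.
Therefore
\[
\alpha_i\E[\dot w_sA_s]=\E[k_s(S_s-\dot\nu_s)A_s]=\E[k_s]\,\Cov_s(A_s,S_s),
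\]
where $\Cov_s$ refers to the probability measure proportional to $k_sP_i$.

Split $k_sP_i$ into its parts on $\{|Z_s-\nu_s|\le r\}$ and on the complement, with masses $M_0$ and $M_1$.
Assumption~\ref{as:density} and $\int\Lambda'=1$ give $M_0\le L_i$.
Also, $M_1\le\epsilon^{-1}e^{-r/\epsilon}$.
By \eqref{eq:near} and Lemma~\ref{lem:cov}, the conditional covariance on the first part is at least $-(c_i+\eta)/4$.
On the second part it is at least $-B^2$.
The law of total covariance gives
\begin{align*}
\alpha_i\E[\dot w_sA_s]&\ge-\frac{M_0(c_i+\eta)}4-M_1B^2-\frac{4B^2M_0M_1}{M_0+M_1}\\
&\ge-\frac{L_i(c_i+\eta)}4-\frac{5B^2}\epsilon e^{-r/\epsilon}.
\end{align*}
The final bound is trivial if $\alpha_i=1$.

\emph{Step 3: integration.}
Restore the agent index and let $\Phi(s)=\sum_i\E[w_{i,s}A_{i,s}]$, a continuous function. For $h>0$,
\begin{align*}
\Phi(s+h)-\Phi(s)={}&\sum_i\E[w_{i,s+h}(A_{i,s+h}-A_{i,s})]\\
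&+\sum_i\E[(w_{i,s+h}-w_{i,s})A_{i,s}].
\end{align*}
The first sum is at least $m_0h\|u\|^2$ by \eqref{eq:avg}.
Together with Step 2, this bounds the lower right derivative of $\Phi$ from below, uniformly in $s$.
Hence, as $\epsilon\to0$,
\begin{align}\label{eq:phi}
\Phi(1)-\Phi(0)\ge m_0\|u\|^2-\sum_i\frac{L_i(c_i+\eta)}{4\alpha_i}-o(1).
\end{align}

\emph{Step 4: the limit.}
Let $\alpha_i<1$ and $s\in\{0,1\}$.
Since $Z_s$ has no atoms, Lemma~\ref{lem:sub} shows that the only element of $\partial_iC_i(x(s))$ is $\E[w^*\nabla_iJ_i]$, where $w^*=\alpha_i^{-1}\one\{Z_s>\nu^*\}$ has mean one.
Put $w^\circ=\alpha_i^{-1}\one\{Z_s>\nu_s\}$.
The density bound gives $\E|w_s-w^\circ|=O(\epsilon)$.
The events that define $w^\circ$ and $w^*$ are nested, so $\E|w^\circ-w^*|=|\E w^\circ-1|=O(\epsilon)$.
Thus $\Phi(s)\to\sum_i\langle\nabla_iC_i(x(s)),u_i\rangle$ for $s=0,1$.
Letting $\epsilon\to0$ and then $\eta\to0$ in \eqref{eq:phi} proves \eqref{eq:sharp}.

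\subsection{Equality}

Let $N\ge3$ and take scalar actions.
Let $\xi_i=(\zeta_i,\tau_i)$ be uniform on $[0,1/L_i]\times\{-1,1\}$, and set
\[
J_i=\frac{m_0}2x_i^2+\zeta_i+\tau_i\langle n^i,x\rangle,\qquad n^i=\kappa_i\Big(\frac2N\one-e_i\Big),
\]
where $e_i$ is the $i$-th unit vector and $\kappa_i\ge0$.
Let $\X$ be a box around $0$ on which $L_i|\langle n^i,x\rangle|<\min\{\alpha_i,1-\alpha_i\}$ for all $i$.
Every scenario game has modulus $m_0$, and Assumption~\ref{as:density} holds.
We have $\|n^i\|=\langle n^i,\one\rangle=\kappa_i$ and $n^i_i=-\kappa_i(N-2)/N$.
Scenarios with opposite $\tau_i$ and equal $\zeta_i$ are tied at $x=0$, with $\nabla\Delta=\pm2n^i$.
Hence the tie defect is $8\kappa_i^2(N-2)/N^2$, and we choose $\kappa_i$ so that it equals $\delta_i$.

The $(1-\alpha_i)$-quantile of $\zeta_i+\tau_i\langle n^i,x\rangle$ is $(1-\alpha_i)/L_i$ on all of $\X$.
Substituting it into \eqref{eq:ru} gives, up to a constant,
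\[
C_i=\frac{m_0}2x_i^2+\frac{L_i}{2\alpha_i}\langle n^i,x\rangle^2 .
\]
In the direction $\one$, the quotient in \eqref{eq:mod} is
\[
m_0+\frac1N\sum_i\frac{L_i}{\alpha_i}\,n^i_i\,\langle n^i,\one\rangle=m_0-\sum_i\frac{L_i\delta_i}{8\alpha_i},
\]
so equality holds in \eqref{eq:sharp}.
\qed

\end{document}
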